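# Identifying gene networks with unobserved proteins from mRNA snapshots of synchronized cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transcription is regulated by proteins, but single-cell sequencing counts only mRNA, and only once per cell. We ask whether such snapshots determine the regulation. Our model has discrete mRNA, continuous protein levels with known decay rates, and positive bounded transcription rates. We prove that the early mRNA marginals determine every analytic network if the cells start from a known common state with at least three transcripts per gene. Feedback, self-regulation and non-conservative forces are allowed, and the network need not be generic. The same holds from the empty state when regulation is cooperative. The result extends to unknown capture efficiencies and to finitely many unknown initial states with distinct transcription rates, provided that one has enough transcripts and generic protein levels. For Boolean networks of $d$ genes with bounded in-degree and known shared kinetics, one early snapshot of $O(\log d)$ nearly synchronized cells recovers every rule, and this order is optimal. Identifiability can fail if the proteins are eliminated from the model, or if the model is replaced by a linear Gaussian one.

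## I. Introduction

Cell differentiation and the response to a stimulus are controlled by networks of genes whose products regulate one another. Sequencing destroys the cell, so these networks must be reconstructed from the distributions of independent populations at different times. It is well known that different dynamics can produce the same distributions [1].

Maddu, Chardès and Shelley [2] introduced probability flow inference, which fits such data with a diffusion whose noise reflects the underlying chemical reactions. They found that modeling this noise greatly improves the inferred interactions. Two problems remain in their work. First, a change $h$ of the force is invisible whenever
$$\nabla\cdot(h\rho_t)=0\quad\text{for all }t,$$
where $\rho_t$ is the observed density. Second, regulators are proteins in their underlying reaction scheme, but the fitted model replaces each protein by its mRNA. They name unobserved protein dynamics as a task for future work. Restoring the proteins seems to make the first problem worse, since the unknown rates then depend only on variables that are never measured.

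General identifiability theorems for snapshots assume that the whole Markov state is observed. They cover linear diffusions [3], gradient flows [4,5], stationary diffusions with a known graph [6], and non-gradient drifts under rank conditions [7]. Yu and Li [8] recently proved that each smooth uniformly elliptic diffusion is determined by its marginals for a comeager set of initial densities. For reaction networks, fluctuations are known to carry information about the parameters [9]. There are identifiability results for finitely parametrized kinetics [10,11], and computer-algebra tests for small deterministic models with hidden proteins [12]. We know of no theorem that recovers general nonlinear regulation by unobserved proteins from mRNA marginals.

We prove such a theorem. From a common initial state with at least three transcripts per gene, no two analytic networks with the same decay rates have the same mRNA marginals (Theorem 1). We extend this to finitely many unknown initial states, under a separation and a richness condition (Theorem 2). For sparse networks and nearly synchronized cells, we obtain sample sizes logarithmic in the number of genes (Theorem 3). Finally, we show that the analogue of Theorem 1 is false for the protein-free reaction model of [2] (Proposition 4). In this setting the hidden layer removes an ambiguity.

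## Methodology

### Problem statement

A cell has mRNA counts $X\in\mathbb N^d$ and protein levels $P\in\mathbb R_+^d$, which evolve by
$$X_i\xrightarrow{\,g_i(P)\,}X_i+1,\qquad X_i\xrightarrow{\,\ell_iX_i\,}X_i-1,\qquad \dot P_i=X_i-\delta_iP_i. \tag{1}$$
This is the mRNA–protein scheme of [2,13], with the protein reactions replaced by their rate equation, as is usual for abundant species [14]. Each protein is measured in units of its translation rate. The decay rates $\ell_i,\delta_i$ are positive, $\delta$ also denotes $\operatorname{diag}(\delta_i)$, and $\delta$ is known throughout.

A *network* is a map $g=(g_1,\dots,g_d)$ that is smooth on a neighborhood of $\mathbb R_+^d$, and positive and bounded on $\mathbb R_+^d$. It is *analytic* if it is real analytic on such a neighborhood. The *regulators* of gene $i$ are the coordinates on which $g_i$ depends.

A network is *cooperative* if $\partial_jg_i=0$ on $\{p_j=0\}$ for all $j\ne i$. This holds for regulation through Hill functions of exponent at least two.

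We consider two kinds of initial state $(a,p)$:

- **Expressed start:** $a_j\ge3$ for all $j$, and $p$ is arbitrary.
- **Silent start:** $a=0$ and $p=0$. In this case all networks under consideration are assumed cooperative.

The silent start models a circuit that is switched on in cells containing none of its products.

### Decay events as knockdown experiments

The decay of a transcript is a small randomized knockdown, since its rate does not depend on the proteins. If a transcript of gene $j$ decays at time $u$, then protein $j$ is lower by about $s-u$ at a later time $s$. Let $\pi_t(m)=\Pr(X_t=a+m)$. Averaging over $u$ and $s$ gives, for $i\ne j$ and an expressed start,
$$\frac{\pi_t(e_i-e_j)\,\pi_t(0)}{\pi_t(e_i)\,\pi_t(-e_j)}=1-\frac t6\,\frac{\partial_jg_i(p)}{g_i(p)}+O(t^2).$$
This reveals the direction of an interaction.

The formula is only an illustration. Three transcripts permit only three knockdown doses, whereas $g$ has derivatives of every order. Transcription events provide arbitrarily large doses, but they confound the effect of $j$ on $i$ with that of $i$ on $j$. Our main step, Lemma 2, shows that three decays remove this confounding at every order.

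## Analytical results

### Snapshots from a common initial state determine the network

**Theorem 1.** *Let two networks $g,g'$ have the same decay rates and the same expressed or silent start $(a,p)$. Suppose that the laws of $X_t$ agree along a sequence of times decreasing to $0$. Then $g$ and $g'$ have the same Taylor series at $p$. If both are analytic, then $g=g'$ on $\mathbb R_+^d$.*

The proof is in App. C. The theorem places no condition on the graph, the strength of the interactions or the symmetries of the network. In the analytic case, the snapshots therefore determine the fixed points, the law of trajectories and the outcome of every knockdown within model (1).

### The initial population need not be known

We now let each transcript of gene $j$ be detected independently with an unknown probability $q_j\in(0,1]$. A *model* consists of an analytic network $g$, decay rates $\ell$, efficiencies $q$, and an initial law with finitely many atoms, called *founders*. We require the rate vectors $g(p)$ of the founders to be pairwise distinct. Their number, weights, counts and protein levels are all unknown.

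Suppose that each gene has at most $k\ge1$ regulators, where $k=d$ is allowed. Call $p$ *regular* if the following holds for all $i$ and all $u\in\mathbb R^d$: if $u\cdot\nabla g_i$ has no Taylor term of degree below $k$ at $p$, then it vanishes identically.

**Theorem 2.** *For every analytic network with at most $k$ regulators per gene, almost every $p$ is regular. Suppose that a model with such a network has a founder $(a,p)$ with $p$ regular and $a_j\ge\max(3,2k)$ for all $j$. Then every model with the same laws of detected counts, along a sequence of times decreasing to $0$, has the same $g$, $\ell$ and $q$.*

The proof is in App. D. The competing model may have any graph and need not have a regular founder. If $g$ is not constant, the rate vectors are distinct for almost every choice of the founders' protein levels.

Suppose that both networks are polynomials in Hill functions with integer exponents. Then the marginals are analytic in time (App. F), and any bounded infinite set of times suffices in Theorems 1 and 2.

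### Logarithmically many cells suffice for sparse networks

Fix $k\ge1$ and constants $M,M_0,M_1,\dots$. Let $\mathcal G$ be the class of networks with at most $k$ regulators per gene that satisfy $g_i\ge1/M$ and $|\partial^\gamma g_i|\le M_{|\gamma|}$ on $\mathbb R_+^d$. The graph is unknown.

Here all transcripts are detected. The decay rates are known and lie in $[1/M,M]$. A nominal expressed or silent start $(a,p)\in[0,M]^{2d}$ is given. The actual initial law may be any unknown law on $[0,M]^{2d}$, and we measure its spread by
$$\sigma=\max_j\mathbb E\big(|X_j(0)-a_j|+|P_j(0)-p_j|\big).$$

**Theorem 3.** *In this setting the following hold for $\alpha\in(0,1/2)$, with constants $K,L,t_0,C$ independent of $d$, $\alpha$ and $\varepsilon$.*

*(a) Fix an integer $R\ge1$ and $\eta>0$, and let $\varepsilon\in(0,1)$. Suppose that*
$$n\ge C\varepsilon^{-2-\eta}\log(d/\alpha),\qquad \sigma\le\varepsilon^{1+\eta}/C.$$
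*Then $K$ snapshots of $n$ cells each, at suitably chosen early times, determine all derivatives $\partial^\gamma g_i(p)$ with $|\gamma|\le R$ to within $\varepsilon$, with probability at least $1-\alpha$.*

*(b) For the Boolean networks defined in Materials and Methods, take any $t\in(0,t_0]$ and suppose that*
$$n\ge Ct^{-2L}\log(d/\alpha),\qquad \sigma\le t^L/C.$$
*Then one snapshot of $n$ cells at time $t$ determines $g$ exactly, with probability at least $1-\alpha$. Conversely, any procedure that observes cells during $[0,1]$ and recovers every such network with probability at least $2/3$ needs $\Omega(\log d)$ cells.*

The proof is in App. E. The tolerance $\sigma$ is measured per gene. It allows continuous and correlated heterogeneity, even when no cell starts exactly at $(a,p)$.

### Two standard simplifications lose identifiability

**Proposition 4.** *Let $d=3$, with $\ell$ and $\delta$ scalar.*

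*(a) In the protein-free model, with transcription rates $g_i(X)$, there are distinct analytic cooperative networks that have the same marginals at all times from every start $(a_0,a_0,a_0)$.*

*(b) Consider the linear Gaussian model*
$$dX=\big(\Omega(P-p)-\ell(X-a)\big)dt+dW,\qquad \dot P=X-\delta P,$$
*started at its fixed point $(a,p)$, where $a=\delta p$. If $\Omega$ is normal, then $\Omega$ and $\Omega^T$ give the same law of $X_t$ for all $t$.*

The proof is in App. F. Part (b) includes a symmetric ring of three repressors and the same ring with its arrows reversed.

## Discussion

For the initial conditions considered here, unobserved proteins do not prevent the identification of an analytic network. The protein layer integrates the mRNA signal, so each further derivative of $g$ enters the marginals at a further power of time. The discreteness of mRNA then separates the contributions of the different genes. Proposition 4 shows that simplifying either feature can discard information.

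The results have clear limits. They do not cover stationary data, broad continuous initial distributions, transcriptional bursts or unknown protein decay rates. Recovering $g$ far from $p$ uses analytic continuation, for which we claim no stability outside the Boolean class. The constants in Theorem 3 may be very large, and we do not propose its estimator as a practical algorithm. A natural next question is whether a generic unknown initial density can replace the founders in Theorem 2.

## II. Materials and Methods

### A. Boolean networks

Let $H(s)=s^\nu/(s_*^\nu+s^\nu)$, with $s_*>0$ and an integer $\nu\ge2$. Gene $i$ has a set $R_i$ of at most $k$ regulators and a rule $\beta_i:\{0,1\}^{R_i}\to\{0,1\}$. Its rate is
$$g_i(p)=b_0+b_1\sum_{\omega\in\{0,1\}^{R_i}}\beta_i(\omega)\prod_{j\in R_i}H(p_j)^{\omega_j}\big(1-H(p_j)\big)^{1-\omega_j}.$$
This is the BoolODE activation function [13] used in [2], with an added basal rate $b_0>0$. The constants $b_0,b_1>0$, $\nu$ and $s_*$ are known, and all genes share the same $a_j,p_j,\ell_j,\delta_j$. The constants in Theorem 3(b) may depend on these values and on $k$.

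### B. The estimator

For each set of at most $2k+1$ genes, we record the empirical probabilities of counts in a fixed window around $a$. We return a network of the class whose corresponding probabilities, computed from $(a,p)$, match these to within a tolerance. The window and tolerances are given in App. E.

## Appendix A: Notation and preliminaries

The generator of (1) is
$$\mathcal Lf=\sum_ig_i(p)\,[f(x+e_i,p)-f]+\sum_i\ell_ix_i\,[f(x-e_i,p)-f]+(x-\delta p)\cdot\nabla_pf.$$
We call the terms of the two sums *jumps* and the last term *transport*.

For bounded $f$ that is smooth in $p$, Dynkin's formula gives the asymptotic expansion
$$\mathbb Ef(X_t,P_t)\sim\sum_{s\ge0}\frac{t^s}{s!}\,\mathcal L^sf(a,p)\qquad(t\downarrow0). \tag{2}$$
No growth condition on derivatives is needed. Indeed, more than $s$ jumps occur with probability $O(t^{s+1})$, and otherwise the process stays in a fixed compact set. Values along a sequence $t\downarrow0$ determine the series (2). Apps. A–D use only these formal series, following the classical power series approach to identifiability [15]. We write $[t^s]$ for the coefficient of $t^s$.

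Put $y=g(p)$ and $c=a-\delta p$. Let $g_i^{[r]}$ be the homogeneous Taylor term of degree $r$ of $g_i(p+\cdot)$.

Fix a set $S$ of genes. For $m\in\mathbb Z^S$, let $1_m$ be the indicator that $x_j=a_j+m_j$ for all $j\in S$. Set $\pi_t(m)=\mathbb E1_m(X_t)$ and $|m|=\sum_j|m_j|$. When $a_j+m_j\ge0$ for all $j\in S$, define
$$w(m)=\prod_{m_j>0}\frac{y_j^{m_j}}{m_j!}\prod_{m_j<0}\binom{a_j}{|m_j|}\ell_j^{|m_j|}>0.$$
Let $V_m$ be a random vector with independent coordinates. Its $j$th coordinate is $\operatorname{sign}(m_j)$ times a sum of $|m_j|$ independent uniform variables on $[0,1]$, and is zero for $j\notin S$.

The marginals determine $y_i=[t]\pi_t(e_i)$. Given $\ell$, they therefore determine
$$B_t(m)=\dot\pi_t(m)-\sum_{i\in S}\Big\{y_i\big[\pi_t(m-e_i)-\pi_t(m)\big]+\ell_i\big[(a_i+m_i+1)\pi_t(m+e_i)-(a_i+m_i)\pi_t(m)\big]\Big\}.$$
By Dynkin's formula,
$$B_t(m)=\sum_{i\in S}\mathbb E\big[(g_i(P_t)-y_i)(1_{m-e_i}-1_m)(X_t)\big]. \tag{3}$$

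**Lemma 1.** *Let $r\ge1$, and let $a_j+m_j\ge0$ for all $j\in S$. Then*
$$[t^{|m|+r-1}]B_t(m)=w(m)\sum_{i:\,m_i>0}\frac{m_i}{y_i}\,\mathbb Eg_i^{[r]}(c+V_{m-e_i})+E_{m,r}. \tag{4}$$
*Here $E_{m,r}$ is a polynomial in the derivatives of $g$ at $p$ of order below $r$, with coefficients independent of $g$.*

*Proof.* Expand $\mathcal L^s[(g_i-y_i)1_m](a,p)$ into products of jumps and transports, and apply the Leibniz rule. A nonzero term contains at least $|m|$ jumps, hence at most $s-|m|$ differentiations. At least one differentiation falls on the final factor $g_i-y_i$, since that factor vanishes at $p$.

If $s<|m|+r$, no derivative of order $r$ or higher occurs. If $s=|m|+r$, a derivative of order $r$ occurs only when the jumps form a shortest lattice path $a=x^0,\dots,x^{|m|}=a+m$ and all $r$ transports act on the final factor. Every shortest path has product of rates $w(m)\prod_j|m_j|!$, and there are $|m|!/\prod_j|m_j|!$ such paths.

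Fix a path and put $v_l=x^l-\delta p$. Summing over the positions of the transports and dividing by $s!$ gives
$$\frac1{(|m|+r)!}\sum_{r_0+\dots+r_{|m|}=r}\ \prod_l(v_l\cdot\nabla)^{r_l}g_i(p)=\frac1{|m|!}\,\mathbb Eg_i^{[r]}\Big(\sum_l\tau_lv_l\Big).$$
Here the $v_l$ are held constant, and the $\tau_l$ are the spacings of $|m|$ uniform points in $[0,1]$. The equality follows from $\mathbb E\prod_l\tau_l^{r_l}=|m|!\prod_lr_l!/(|m|+r)!$.

A uniformly chosen shortest path with these spacings is obtained by giving each jump an independent uniform time $U$. That jump contributes $\pm(1-U)$ to one coordinate of $\sum_l\tau_lv_l$. This sum therefore has the law of $c+V_m$, and
$$[t^{|m|+r}]\,\mathbb E[(g_i-y_i)1_m]=w(m)\,\mathbb Eg_i^{[r]}(c+V_m)+\text{terms in derivatives of order below }r.$$

In (3), only the indicators $1_{m-e_i}$ with $m_i>0$ lie at distance $|m|-1$ from $a$. All the others contribute derivatives of order below $r$. Finally, $w(m-e_i)=w(m)m_i/y_i$ when $m_i>0$. ∎

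The same proof applies to smooth time-dependent rates $g(t,P)$. Time is then an extra protein coordinate with constant velocity $1$, and $g_i^{[r]}$ in (4) is evaluated at $(1,c+V_{m-e_i})$.

## Appendix B: The injectivity lemma

**Lemma 2.** *Let $f_j$, $j\in S$, be polynomials of degree at most $r$ on $\mathbb R^S$. Put $I=\{0,\dots,r+1\}$ and*
$$\Phi(m)=\sum_{j:\,m_j>0}m_j\,\mathbb Ef_j(V_{m-e_j}).$$
*Assume that $\Phi=0$ on $I^S$. Say that gene $i$ passes test $l$ if also $\Phi(m)=0$ whenever $m_i=-l$ and all other coordinates lie in $I$.*

*(a) If $i$ passes tests $1,2,3$, and $f_i(v)=h(c+v)$ for some $c\in\mathbb R^S$ and some $h$ homogeneous of degree $r$, then $f_i=0$.*

*(b) If $i$ passes tests $1,\dots,r+1$, then $f_i=0$.*

*(c) Suppose that every $f_j$ is homogeneous of degree $r$ and has no monomial of degree exactly one in a variable $v_i$ with $i\ne j$. Then every $f_j$ is zero.*

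*In (a) and (c), if the stated values of $\Phi$ are only bounded by $\xi$ in absolute value, then the polynomials in the conclusion have coefficients bounded by $C\xi$. The constant depends only on $r$, $|S|$ and a bound on $c$.*

*Proof.* Let $U,U'$ be independent and uniform on $[0,1]$, and set
$$\psi(\theta)=\mathbb Ee^{\theta U}=\frac{e^\theta-1}{\theta}.$$
We check identities between linear functionals on polynomials by applying them to the formal series $e^{\theta v}$.

*Step 1: nonnegative displacements.* In one variable, $\mathbb Ee^{\theta V_m}=\psi(\theta)^m$ for $m\ge0$. Thus $\mathbb EV_m^\kappa$ is a polynomial in $m$ with leading term $(m/2)^\kappa$. Applying this in each variable gives the following fact.

(∗) If $F$ has degree at most $r+1$ in each variable, and $\mathbb EF(V_m)=0$ whenever all coordinates of $m$ lie in $I$, then $F=0$.

Since $\psi'(0)=1/2$, we can write $1/\psi'(\theta)=\sum_\kappa\rho_\kappa\theta^\kappa$. Define
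$$Tf(v)=v\sum_\kappa\rho_\kappa f^{(\kappa)}(v),$$
an umbral shift in the sense of [16]. Then $Te^{\theta v}=ve^{\theta v}/\psi'(\theta)$. Differentiating $\psi^m$ gives
$$\mathbb E(Tf)(V_m)=m\,\mathbb Ef(V_{m-1})\qquad(m\ge0).$$
Let $T_j$ act on the $j$th variable. On $I^S$ we have $\Phi(m)=\mathbb E(\sum_jT_jf_j)(V_m)$, so (∗) gives
$$\sum_{j\in S}T_jf_j=0. \tag{5}$$

*Step 2: one negative displacement.* In test $l$ the term $j=i$ is absent from $\Phi$. By (5),
$$\Phi(m)=\mathbb E\Big(\sum_{j\ne i}T_jf_j\Big)(V_m)=-\mathbb E(T_if_i)(V_m).$$
Define the one-variable functional $\Lambda_lf=l^{-1}\mathbb E(Tf)(V_{-l})$, and let it act on $v_i$. By (∗), passing test $l$ implies that $\Lambda_lf_i=0$ as a polynomial in the other variables. Differentiating $\psi(-\theta)^l$ gives
$$\Lambda_le^{\theta v}=-\frac{\psi'(-\theta)}{\psi'(\theta)}\,\psi(-\theta)^{l-1}. \tag{6}$$

*Step 3: proof of (b).* The span of the series (6) for $1\le l\le r+1$ contains
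$$\frac{\psi'(-\theta)}{\psi'(\theta)}\big(1-\psi(-\theta)\big)^\kappa,\qquad0\le\kappa\le r.$$
This series vanishes to order exactly $\kappa$ at $\theta=0$. The corresponding functionals therefore form an invertible triangular system on $1,v,\dots,v^r$. Hence $f_i=0$.

*Step 4: proof of (a).* Direct calculation gives
$$1-\psi(-\theta)=\frac{\theta-1+e^{-\theta}}{\theta}=\theta e^{-\theta}\psi'(\theta).$$
The denominator of (6) thus cancels in consecutive differences. Since $\psi'(-\theta)=\mathbb E[Ue^{-\theta U}]$, we obtain
$$(\Lambda_2-\Lambda_1)f=\mathbb E\big[Uf'(-1-U)\big],\qquad(\Lambda_3-\Lambda_2)f=\mathbb E\big[Uf'(-1-U-U')\big]. \tag{7}$$

We claim that $\Lambda_1,\Lambda_2,\Lambda_3$ do not all vanish on $f=(c_i+v)^\kappa$.

- If $\kappa=0$, then $\Lambda_1f=-1$ by (6).
- If $\kappa$ is odd, then $f'>0$ except at one point at most. The first expression in (7) is positive.
- If $\kappa\ge2$ is even, then $f'$ is strictly increasing. The first expression in (7) exceeds the second.

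Write $h(z)=\sum_\kappa z_i^\kappa h_\kappa(z_{-i})$, where $h_\kappa$ is homogeneous of degree $r-\kappa$. Step 2 gives
$$\sum_\kappa\Lambda_l\big[(c_i+v)^\kappa\big]\,h_\kappa=0,\qquad l=1,2,3.$$
The terms have different degrees, so each vanishes. By the claim, every $h_\kappa$ is zero.

*Step 5: proof of (c).* We first show that no $\rho_\kappa$ is zero. We have
$$\psi'(3\theta)=\sum_{\kappa\ge0}\frac{3^\kappa(\kappa+1)}{(\kappa+2)!}\,\theta^\kappa.$$
By Legendre's formula, the exponent of $3$ in $(\kappa+2)!$ is at most $(\kappa+1)/2$, which is less than $\kappa$ for $\kappa\ge2$. In the ring of power series over the $3$-adic integers, it follows that
$$\psi'(3\theta)\equiv\tfrac12+\theta\equiv-(1-\theta)\pmod3.$$
Inverting gives $3^\kappa\rho_\kappa\equiv-1\pmod3$ for every $\kappa$.

The homogeneous parts of (5) now give $\sum_jv_j\partial_j^\kappa f_j=0$ for every $\kappa$. Suppose that some $f_j$ is nonzero. Take the largest $\kappa$ for which $\partial_i^\kappa f_i\ne0$ for some $i$. This polynomial is independent of $v_i$, so every monomial of $v_i\partial_i^\kappa f_i$ has degree exactly one in $v_i$. By hypothesis, no term $v_j\partial_j^\kappa f_j$ with $j\ne i$ contains such a monomial. The sum cannot vanish, a contradiction.

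*Step 6: the quantitative statement.* In (c), the map from $(f_j)$ to the values of $\Phi$ is injective and linear on a finite-dimensional space. In (a), Steps 1 and 2 apply fixed linear maps to the values of $\Phi$. Step 4 translates by $c$ and divides by $\max_{l\le3}|\Lambda_l(c_i+v)^\kappa|$. This quantity is continuous and positive in $c_i$, so it is bounded below on compact sets. ∎

## Appendix C: Proof of Theorem 1

Let $S$ contain all genes. The identity $y_i=[t]\pi_t(e_i)$ gives $g(p)=g'(p)$, so the two networks have the same series $B_t(m)$.

Suppose that their Taylor terms agree in all degrees below some $r\ge1$. Set
$$h_i=\big(g_i^{[r]}-g_i'^{[r]}\big)/y_i,\qquad f_i(v)=h_i(c+v).$$
Subtract the two instances of (4). The terms $E_{m,r}$ cancel and $w(m)>0$, so $\Phi(m)=0$ for all $m\ge-a$.

For an expressed start, every gene passes tests $1,2,3$, and Lemma 2(a) gives $h=0$. For a silent start $c=0$, and cooperativity says that $h_j$ has no monomial of degree exactly one in $v_i$ for $i\ne j$. Lemma 2(c) then gives $h=0$.

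By induction the Taylor series agree. The analytic case follows from the identity theorem. ∎

## Appendix D: Proof of Theorem 2

### 1. Almost every point is regular

Fix $i$ with $g_i$ not constant, and let $\phi_1,\dots,\phi_b$ be a basis of $\{u\cdot\nabla g_i:u\in\mathbb R^d\}$. Then $b\le k$. Choose $b$ points of the open orthant at which the evaluation matrix of this basis is invertible. Pass an analytic curve through them inside the orthant, for example by interpolating the logarithms of their coordinates.

Along this curve the functions are analytic and linearly independent, so their Wronskian is nonzero somewhere. By the chain rule, their partial derivatives of order below $b$ form a matrix of rank $b$ at that point. Some $b\times b$ minor is therefore a nonzero analytic function of $p$. Every point outside the zero sets of these minors, one for each $i$, is regular.

### 2. Separating the founders

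We separate the components by linear independence, as is standard for finite mixtures [17]. Let $\mathcal R$ be the space of formal series $\sum_{s\ge0}t^sA_s(z)$, where the $A_s$ are polynomials in $z=(z_1,\dots,z_d)$ and $s-\deg A_s\to\infty$. This space is preserved by affine substitutions in $z$ and by multiplication by power series in $t$.

**Lemma 3.** *From a single state $(a,p)$, the generating series*
$$F(z,t)=\sum_s\frac{t^s}{s!}(\mathcal L^sz^x)(a,p)$$
*belongs to $e^{tz\cdot g(p)}\mathcal R$. The spaces $e^{tz\cdot y}\mathcal R$, for $y\in\mathbb R^d$, are linearly independent.*

*Proof.* For a general starting state $(x,p)$, write $F=z^xe^{tz\cdot g(p)}Q$. Put $v=x-\delta p$ and $\Delta_iQ=Q(x+e_i)-Q(x)$. The equation $\partial_tF=\mathcal LF$ becomes
$$\partial_tQ=\sum_iz_ig_i\Delta_iQ-\sum_ig_iQ+\sum_i\ell_ix_i\big[z_i^{-1}Q(x-e_i)-Q\big]+v\cdot\nabla Q+t\,\big(v\cdot\nabla(z\cdot g)\big)Q,$$
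with $Q=1$ at $t=0$. Hence $[t^s]Q$ is a polynomial in $x$, and a Laurent polynomial in $z$ of total degree at most $s$.

Let $Q_{s,b}$ be its part of total degree $s-b$ in $z$. Then
$$(s+1)Q_{s+1,b}=\sum_iz_ig_i\Delta_iQ_{s,b}+\text{terms linear in }Q_{s,b-1},\ Q_{s,b-2},\ Q_{s-1,b-1}.$$
We show by induction on $b$ that $Q_{s,b}=0$ for all large $s$. This is clear for $b<0$. For the inductive step, the last three terms vanish once $s$ is large. Each further step then lowers the degree in $x$, so $Q_{s,b}$ eventually vanishes. Since $e^{-tz\cdot g(p)}F=z^aQ$ has polynomial coefficients, it lies in $\mathcal R$.

For independence, substitute $z=\zeta/t$. An element of $\mathcal R$ becomes a Laurent series in $t$ whose coefficients are polynomials in $\zeta$. The exponentials $e^{\zeta\cdot y}$ are linearly independent over the polynomials, and the claim follows coefficient by coefficient. ∎

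Detection replaces $z_j$ by $1-q_j+q_jz_j$. A founder with rate vector $y$ thus contributes a nonzero element of $e^{t\sum_jq_jy_jz_j}\mathcal R$. Within one model these exponents are distinct.

By Lemma 3, the contribution of the founder $(a,p)$ in the theorem equals that of a single founder $(a',p')$ of the competing model. Let $\mu,\mu'$ be their weights. At $t=0$,
$$\mu\prod_j(1-q_j+q_jz_j)^{a_j}=\mu'\prod_j(1-q'_j+q'_jz_j)^{a'_j}.$$
Setting every $z_j=1$ gives $\mu=\mu'$. Comparing degrees gives $a=a'$. Comparing first derivatives at $z=(1,\dots,1)$ gives $q=q'$.

Undoing the substitution, the two founders have the same series $F$. Its coefficient of $tz^{a-e_j}$ is $\ell_ja_j$, so $\ell=\ell'$.

### 3. Aligning the protein levels

Put $e(t)=e^{-\delta t}(p'-p)$. For a given mRNA path, the protein paths started from $p'$ and from $p$ differ by $e(t)$. The competing founder therefore behaves as a cell started at $(a,p)$ with the time-dependent rates
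$$\tilde g(t,P)=g'(P+e(t)).$$

Let $D=\tilde g-g$. We claim that $D$ has no Taylor term of degree below $2k$ at $(0,p)$. Its constant term vanishes because the marginals determine $y$. Suppose that its lowest nonzero degree is $r$, with $1\le r\le2k-1$. The time-dependent form of Lemma 1 gives $\Phi(m)=0$ for all $m\ge-a$, with
$$f_i(v)=D_i^{[r]}(1,c+v)/y_i.$$
Since $a_i\ge r+1$, Lemma 2(b) gives $f_i=0$. By homogeneity $D^{[r]}=0$, a contradiction.

From $\partial_t\tilde g=\dot e\cdot\nabla\tilde g$ we obtain
$$\dot e(t)\cdot\nabla g=\partial_tD-\dot e(t)\cdot\nabla D.$$
The right side has no Taylor term of degree below $2k-1$. Put $u_s=\delta^{s+1}(p'-p)$, and take the coefficient of $t^s$ for $0\le s\le k-1$. It follows that $u_s\cdot\nabla g_i$ has no Taylor term of degree below $k$ at $p$. Since $p$ is regular, $u_s\cdot\nabla g_i\equiv0$.

The function $g_i$ depends on at most $k$ coordinates, and $\delta$ is diagonal. The Cayley–Hamilton theorem on these coordinates extends the identity to all $s\ge0$. Thus $\dot e(t)\cdot\nabla g\equiv0$ for all $t$. Integrating from $t$ to $\infty$ gives $e(t)\cdot\nabla g\equiv0$.

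Consequently $g(P+e(t))=g(P)$ whenever both points lie in the orthant. The network $g$ therefore produces the same mRNA process from $(a,p')$ as from $(a,p)$. So $g$ and $g'$ have the same marginal series from the common expressed start $(a,p')$, and App. C gives $g=g'$. ∎

## Appendix E: Proof of Theorem 3

Constants $C$ may change from line to line and never depend on $d$. We combine locality with interpolation at short times, an idea also used in Hamiltonian learning [18].

A *local probability* is a value $\pi_t(m)$, computed from $(a,p)$, with $|S|\le2k+1$ and $-4\le m_j\le R+2$. Put $L=(2k+1)(R+3)+R$.

### 1. Locality

One application of $\mathcal L$ multiplies the number of genes on which a function depends by at most $k+1$. For fixed $s$, the function $\mathcal L^s1_m$ is therefore a sum of boundedly many terms. Each is a product of an indicator, derivatives of rates, and a polynomial in boundedly many coordinates.

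On $[0,1]$, each $X_j$ is at most $M$ plus a Poisson variable of mean $M_0$. All moments of $X_j$ and $P_j$ are thus bounded. For $t\le1$, truncating (2) for $f=1_m$ before order $s$ leaves an error of at most $Ct^s$. This holds for both the nominal and the actual initial law.

On the states in $[0,M]^{2d}$, the coefficients of (2) are Lipschitz functions of boundedly many coordinates. Hence, for each fixed $s$,
$$|\pi_t^{\rm actual}(m)-\pi_t(m)|\le C(\sigma+t^s). \tag{8}$$

### 2. Stability

Let $g,g'\in\mathcal G$. Let $\Delta$ be the largest difference between corresponding Taylor coefficients, of order at most $L$, of their local probabilities. Let $\varepsilon_r$ be the largest difference between corresponding derivatives of order $r$ of their rates at $p$. Then $\varepsilon_0\le\Delta$.

Fix $i$ and $1\le r\le R$. Let $S$ consist of $i$ and its regulators in both networks. Apply locality to the union of the two graphs. It shows that the two values of $E_{m,r}$ are values of one polynomial with boundedly many terms and bounded coefficients.

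Set $f_j(v)=(g_j^{[r]}-g_j'^{[r]})(c+v)/y_j$, where $v$ is supported on $S$. Since $w(m)\ge1/C$, subtracting the two instances of (4) gives
$$|\Phi(m)|\le C(\Delta+\varepsilon_0+\dots+\varepsilon_{r-1})$$
for all $m$ needed in Lemma 2(a) or (c), according to the start.

For an expressed start, Lemma 2(a) applies because $g_i$ and $g_i'$ depend only on coordinates in $S$. For a silent start $c=0$, so all the $f_j$ are homogeneous and Lemma 2(c) applies. In both cases $\varepsilon_r\le C(\Delta+\varepsilon_0+\dots+\varepsilon_{r-1})$. By induction,
$$\max_{r\le R}\varepsilon_r\le C\Delta. \tag{9}$$

### 3. Proof of (a)

Choose $K>L$ with $2K/(K-L)\le2+\eta$. Observe at times $\tau,2\tau,\dots,K\tau\le1$.

There are at most $Cd^{2k+1}$ local probabilities. Suppose that $n\ge C\tau^{-2K}\log(d/\alpha)$. By Hoeffding's inequality and a union bound, all empirical values are within $\tau^K$ of the actual ones with probability at least $1-\alpha$.

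Suppose also that $\sigma\le\tau^K$. By (8), the local probabilities of $g$ then match the empirical values to within $C_1\tau^K$, for a constant $C_1$ depending only on the class and $K$. Return any $g'$ in the class with this property.

The difference between corresponding local probabilities of $g$ and $g'$ is $O(\tau^K)$ at the $K$ observation times. By the remainder bound, so is its Taylor polynomial of degree $K-1$. Inverting the Vandermonde matrix on $1,\dots,K$ shows that its coefficient of $t^s$ is $O(\tau^{K-s})$. Hence $\Delta\le C\tau^{K-L}$.

By (9), it suffices to take $\tau$ equal to a small constant times $\varepsilon^{1/(K-L)}$. The requirements on $n$ and $\sigma$ then follow from those in the theorem. ∎

### 4. Proof of (b)

Up to relabeling, there are finitely many pairs of Boolean rate functions. They are analytic, so there is an $R$ independent of $d$ such that any two distinct ones differ in a derivative of order at most $R$ at $p$.

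By (9), two distinct Boolean networks have a local probability whose Taylor polynomials of degree $L$ differ. By locality, the difference belongs to a finite set of nonzero polynomials that does not depend on $d$. Together with the remainder bound, this gives $\gamma,t_0>0$ such that the two local probabilities differ by at least $\gamma t^L$ for all $t\le t_0$.

Decrease $t_0$ and use (8) with $s=L+1$. Under the stated conditions on $n$ and $\sigma$, Hoeffding's inequality shows that the local probabilities of $g$ match the empirical values to within $\gamma t^L/3$, with probability at least $1-\alpha$. No other Boolean network then does so.

For the lower bound, start at $(a,p)$. Let gene $1$ be activated by one uniformly chosen gene among the other $d-1$, and let all other rates equal $b_0$. Compare this with the network in which every rate is $b_0$. The relative entropy of one cell's entire path on $[0,1]$ is
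$$\mathbb E\int_0^1\Big(g_1\log\frac{g_1}{b_0}-g_1+b_0\Big)(P_t)\,dt\le C.$$
The mutual information between the chosen regulator and $n$ cells is therefore at most $Cn$. By Fano's inequality, success with probability $2/3$ requires $Cn\ge\frac23\log(d-1)-\log2$. ∎

## Appendix F: Additional proofs

### 1. Proof of Proposition 4

(a) Let every $g_i$ equal $1$. Put $x^i=(1,1,1)+e_i$. Let $A$ be the antisymmetric $3\times3$ matrix with $A_{12}=A_{23}=A_{31}=1$. Define
$$g'_j(x)=1+\frac14\sum_iA_{ij}\prod_{l=1}^3\left(\frac{\sin\pi(x_l-x^i_l)}{\pi(x_l-x^i_l)}\right)^2.$$
This network is analytic, positive and bounded. It is cooperative because each factor has a double zero at $x_l=0$. On the lattice, it differs from $g$ only through $g'_j(x^i)=1+A_{ij}/4$.

Under $g$, the three states $x^i$ have equal probabilities at all times, by symmetry. The added outflow from $x^i$ is proportional to $\sum_jA_{ij}=0$. The added inflow into $x^i+e_j=x^j+e_i$ is proportional to $A_{ij}+A_{ji}=0$. The marginals of $g$ thus solve the master equation of $g'$. That chain does not explode, so they are also its marginals.

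(b) Solving the linear system gives
$$X_t=a+\int_0^t\varphi_{t-s}(\Omega)\,dW_s,$$
where $\varphi_s$ is an entire function with real coefficients depending only on $s,\ell,\delta$. So $X_t$ is Gaussian, with mean $a$ and covariance $\int_0^t\varphi_s(\Omega)\varphi_s(\Omega^T)\,ds$. If $\Omega$ commutes with $\Omega^T$, this covariance is unchanged when the two are exchanged. ∎

### 2. Analyticity in time for Hill networks

A polynomial in Hill functions with integer exponents is holomorphic near a product of sufficiently narrow closed sectors around $\mathbb R_+$. On that product it is bounded by some $M'$.

Fix an initial state $(a,p)$ and a bounded function $f$. Write $\mathbb Ef(X_t)$ as a sum over jump sequences, and rescale the jump times to $[0,1]$. A rescaled path $x(\cdot)$ with $N$ jumps has density
$$t^N\Big(\prod\text{jump rates}\Big)\exp\Big(-t\int_0^1\sum_j\big[g_j(P(s))+\ell_jx_j(s)\big]ds\Big),$$
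where
$$P_j(s)=e^{-\delta_jts}p_j+t\int_0^se^{-\delta_jt(s-u)}x_j(u)\,du.$$

Let $t$ lie in a small complex neighborhood of a positive number. Each $P_j(s)$ is then a nonnegative combination of numbers of small argument, so it stays in the sector. The density is therefore holomorphic in $t$.

We may assume $|t|\le2\operatorname{Re}t$. Also, $N$ is at most $|a|$ plus twice the number of births. The modulus of the density is thus bounded by a constant times the path density, at time $\operatorname{Re}t$, of the process with constant birth rates $4M'$. The sum converges absolutely with locally bounded partial sums, so it is holomorphic by Vitali's theorem.

This also covers detected counts and finite mixtures. Agreement of two such models on a bounded infinite set of times therefore implies agreement along a sequence decreasing to $0$. ∎
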